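\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,float}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\vect}{vec}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\Ee}{\mathbb E}
\newcommand{\Prr}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ea}{\mathrm{ea}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sE}{\mathsf E}
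\newcommand{\sR}{\mathsf R}
\newcommand{\two}{\leftrightarrow}

\title{Distributed Low-Rank Quantum State Tomography:\\ Coherent Batch Averaging and Optimal Bit Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many classical bits are needed to learn a rank-$r$ state of dimension $d$ to trace-norm error $\eps$ when copies are unlimited but each copy is divided between two sites. With prior entanglement, the answer for every $r\ge3$ is $\tT(rd/\eps)$ for two-way protocols and $\tT(rd/\eps^2)$ for one-way protocols. The two-way rate is attained by PhaseBatch, which forms batch averages coherently across the sites, in logarithmically many rounds and with the optimal $\cO(rd/\eps^2)$ copies. Both rates persist without prior entanglement when $r\le d^{1/6}$ and $\eps\ge r^3/d$. At fixed rank $r\ge4$ and arbitrary accuracy, the unassisted two-way cost is $\tT(d/\eps+1/\eps^2)$. For pure states we find the cost up to absolute constants: it is $\Theta(d\log(1/\eps))$ with prior entanglement and $\Theta(d\log(1/\eps)+\eps^{-1}\log d)$ without.
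\end{abstract}

\section{Introduction}
In quantum state tomography (QST), identical copies of a system are converted into a classical description of its state. For a $d$-dimensional state of rank at most $r$, two of the costs involved are well understood. About $rd$ random Pauli observables identify the state \cite{gross,flammia}, and $\Theta(rd/\eps^2)$ copies are necessary and sufficient for trace-norm error $\eps$ under arbitrary measurements \cite{ow,haah,ssw}.

Cai, Huang and You \cite{cai} recently isolated a third cost, the number of bits passed to the decoder. They average a batch of Pauli outcomes, quantize the average, and show that a few bits per batch preserve the statistical accuracy. This presumes that the average can be formed before anything is transmitted. A Pauli outcome, however, is a product of single-qubit outcomes. If the qubits belong to two processors, as in \cite{carrera}, then neither processor knows the product, and the batch average is an inner product of two remote strings. Hadar, Liu, Polyanskiy and Shayevitz \cite{hadar} showed that estimating even one such correlation costs $\Theta(1/\eps^2)$ bits classically, with unlimited samples and interaction. Thus classical batching gains nothing for this task. We ask \textit{how many bits must cross between two sites for one of them to learn a low-rank state that they share.}

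We show that the quantum problem does admit batching. Our protocol, \textit{PhaseBatch}, never records individual outcomes. It writes the batch average of a superposition of observables into the phase of a pointer held at one site. Each batch contains about $1/\eps$ copies and costs polylogarithmically many bits. The entanglement that this consumes need not be provided. Unless the unknown state is close to a small local subspace, its low rank allows the sites to distill entanglement from it.

We also show that no larger saving is possible, and that for mixed states the saving requires feedback. The obstacle is that the lower bounds must hold for any number of copies, so they cannot be derived from copy complexity. For two-way protocols we continue the outcome probabilities to complex parameters and count dimensions. For one-way protocols we charge the receiver's information to an entropy production bounded by the message length.

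Tomography by local operations and classical communication has been studied in terms of copies, both for mixed states \cite{mattig,tirone} and for pure states \cite{matsumoto}. These works do not minimize communication, and we know of no earlier determination of the bit budget. The framework of \cite{doosti} does limit communication, but there every node holds one whole copy. The closest rate is that of van Apeldoorn, Cornelissen, Gily\'en and Nannicini \cite{acgn}, who learn a state from $\tT(rd/\eps)$ queries to a unitary preparing its purification. Our parties have only copies of the state.

Several ingredients are borrowed. Reading many expectations from one phase is the idea of \cite{jordan,acgn}, and passing an index register between the sites is that of \cite{bcw}. Parallel phase accumulation appears in \cite{oshio}, and a Gaussian joint measurement is used for centralized QST in \cite{nayak}. Approximating protocols by polynomials goes back to \cite{razborov}, and counting their dimension to \cite{farhi}. That low rank forces distillability was observed in \cite{hstt}; see \cite{tirone} for distillation from unknown states. Our pure-state protocol rests on the Schur--Weyl structure used in \cite{mh,matsumoto}. Table~\ref{tab} compares the resulting budgets.

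\begin{table}[H]
\centering\small
\caption{Bit budgets for trace-norm error $\eps$. Rows marked $\Theta$ or $\tT$ include a lower bound valid for any number of copies. ``Assisted'' refers to prior entanglement.}\label{tab}
\begin{tabular}{l|cccc}
\toprule
Method & rank & direction & assisted & bits\\
\midrule
Local designs, all outcomes sent \cite{guta,mattig} & any & one-way & no & $\tO(r^2d/\eps^2)$\\
Teleportation, then \cite{ow} & any & one-way & yes & $\tO(rd/\eps^2)$\\
\midrule
Theorems~\ref{thm:upper} and \ref{thm:two} & $r\ge3$ & two-way & yes & $\tT(rd/\eps)$\\
Theorem~\ref{thm:one} & $r\ge3$ & one-way & yes & $\tT(rd/\eps^2)$\\
Corollary~\ref{cor} & $3\le r\le(\eps d)^{1/3}$ & two-way & no & $\tT(rd/\eps)$\\
Corollary~\ref{cor} & $3\le r\le d^{1/6}$ & one-way & no & $\tT(rd/\eps^2)$\\
Theorem~\ref{thm:pure} & $r=1$ & either & yes & $\Theta(d\log\frac1\eps)$\\
Theorem~\ref{thm:pure} & $r=1$ & either & no & $\Theta(d\log\frac1\eps+\frac{\log d}\eps)$\\
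\bottomrule
\end{tabular}
\end{table}

\subsection{Main contributions}
\begin{enumerate}[(i)]
\item We construct PhaseBatch, which uses $\cO(rd/\eps^2)$ copies, $\cO((rd/\eps)\log(d/\eps))$ bits and $\cO(\log(d/\eps))$ rounds (Section~\ref{sec:model}).
\item For $r\ge3$, we prove that every protocol needs $\Omega(rd/\eps)$ bits, and every one-way protocol needs $rd/\eps^2$ bits up to logarithms. Both bounds allow arbitrary prior entanglement (Section~\ref{sec:lower}).
\item We remove prior entanglement at the price of an additive $\tO(r^4/\eps^2)$ bits for two-way protocols. A term $1/\eps^2$ is unavoidable for $r\ge4$, but it need not multiply the dimension (Section~\ref{sec:mixed}).
\item We solve the pure-state problem up to constants. Feedback does not help there, while prior entanglement improves the dependence on $\eps$ exponentially (Section~\ref{sec:pure}).
\end{enumerate}

\paragraph{Notation}
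The trace, Frobenius and operator norms are $\norm\cdot_1$, $\norm\cdot_\F$ and $\norm\cdot_\op$, and $\norm Z_{[j]}$ is the sum of the $j$ largest singular values of $Z$. The space $\mathbb H_d$ of Hermitian matrices carries the inner product $\langle X,Y\rangle=\Tr(XY)$. We put $\Ad(U)Z=UZU^\dagger$ and $\phi_k=k^{-1/2}\sum_{j\le k}|jj\rangle$, so that $\phi_2$ is an EPR pair and $(I\otimes U)\phi_k=\vect(U)/\sqrt k$. Sans-serif letters name registers, $S$ is the von Neumann entropy, and $\log$ is natural. The letters $c,C$ and the relations $\lesssim,\gtrsim,\asymp$ involve only absolute constants. We write $L=\log(d/\eps)$, and a tilde hides powers of $L$. Throughout, $1\le r\le d$, $d$ exceeds an absolute constant, and $\eps>0$ is below an absolute constant.

\section{Observation Model and Coherent Batch Averaging}\label{sec:model}
\subsection{Problem setup}
Let $d=D^2$ with $D$ a power of two, and let $\D_r$ be the set of density matrices of rank at most $r$ on $\sA\sB=\C^D\otimes\C^D$. Alice holds the register $\sA$ of every copy and Bob holds $\sB$.

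\begin{definition}
A \emph{$B$-bit protocol} uses a finite number $N$ of copies, chosen by its designer. The parties share randomness, apply arbitrary local quantum instruments with ancillas and memory, and exchange at most $B$ classical bits. The preceding bits determine who speaks next. Bob outputs a matrix $\widehat\rho$ such that
\[\Prr\bigl(\norm{\widehat\rho-\rho}_1\le\eps\bigr)\ge2/3\qquad\text{for all }\rho\in\D_r.\]
The protocol is \emph{one-way} if only Alice speaks. It is \emph{assisted} if the parties also share a finite-dimensional state independent of $\rho$. The least $B$ is denoted by $B_\two$, by $B_\to$ for one-way protocols, and by $B^\ea_\two$ and $B^\ea_\to$ in the assisted case.
\end{definition}

By teleportation, the assisted model simulates a qubit of communication with two bits. Our assisted lower bounds therefore cover quantum links as well.

\subsection{PhaseBatch and recovery guarantees}
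For $G\in\mathbb H_d$ and a batch $\mathcal I$ of copies, consider the averaged observable
\[\overline G_{\mathcal I}=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}G^{(t)},\]
where $G^{(t)}$ acts on copy $t$. The parties can access it by transporting a single copy, chosen in superposition. Evolving under it for time $\tau$ takes about $\tau$ such transports, whatever the batch size. Algorithm~\ref{alg} lets $G$ be the position of a pointer, so that the evolution shifts the pointer's momentum by approximately a multiple of $\rho$.

\begin{algorithm}[H]
\caption{\textbf{Phase} encoding of \textbf{batch} averages (PhaseBatch)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $r$: rank; $\gamma\in(0,1)$: coupling; $N=\lfloor rd/\gamma^2\rfloor$ copies, in $M=\lceil N/\ell\rceil$ batches of size at most $\ell=\lceil L/\gamma\rceil$.
\STATE Bob prepares the pointer $\varphi(G)\propto\exp(-4d\Tr G^2)$ in $L^2(\mathbb H_d)$.
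\STATE On all batches $\mathcal I$ in parallel, apply $\exp(i\gamma|\mathcal I|\overline G_{\mathcal I})$, controlled on the position $G$.
\STATE Bob measures the momentum $Y\in\mathbb H_d$ of the pointer.
\ENSURE $\widehat\rho$: a minimizer of $\norm{\sigma-Y/(\gamma N)}_{[2r]}$ over $\sigma\in\D_r$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stat}
If Step 2 is exact, then for every $\rho\in\D_r$ we have $\norm{\widehat\rho-\rho}_1\le C\gamma$ with probability at least $0.95$.
\end{lemma}

\begin{theorem}\label{thm:upper}
With $\gamma=c\eps$, PhaseBatch has an implementation assisted by EPR pairs that achieves error $\eps$ with probability at least $0.9$. It uses $\cO(rd/\eps^2)$ copies, $\cO(L)$ rounds, and $\cO(rdL/\eps)$ bits and EPR pairs.
\end{theorem}

Both results are proved in Section~\ref{pf:upper}. The number of copies is optimal even at a single site \cite{ssw}. Alice may instead teleport her $N$ registers and let Bob run the algorithm alone, which gives
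\begin{equation}\label{eq:teleport}
B_\to^\ea\lesssim rd\,\eps^{-2}\log d.
\end{equation}

\begin{remark}
\textit{Comparison with quantized batch averages.} Converted to trace norm, the guarantee of \cite{cai} uses $\tO(r^2d^2/\eps^2)$ copies and $\tO(rd/\eps)$ bits, with all qubits read at one site. PhaseBatch keeps this bit budget when the register is divided, and uses about $rd$ times fewer copies. In exchange, it needs feedback, entanglement and collective local operations.
\end{remark}

\section{Minimax Lower Bounds}\label{sec:lower}
Both lower bounds use one family of states. Its marginals are constant, so nothing can be learned without communication. Its correlations are those of a quantum expander, which keeps the protocol's probabilities under control at complex parameters.

\begin{lemma}\label{lem:family}
Let $r\ge3$ and $k=3\lfloor D/3\rfloor$. There are an integer $m\asymp rd$, a norm $|\cdot|$ on $\C^m$, an absolute constant $a_0>0$, and linear maps $\Phi_x$ on $\C^{k\times k}$, holomorphic in $x$ near $\{|x|\le a_0\}$, with the following properties. Put $\rho_x=(\id\otimes\Phi_x)(\phi_k\phi_k^\dagger)$ and let $0<a\le a_0$.
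\begin{enumerate}[(a)]
\item For $|x|\le a_0$, the map $\Phi_x$ is unital and trace preserving, and $\norm{\Phi_x(Z)}_\F\le0.99\norm Z_\F$ whenever $\Tr Z=0$.
\item For real $x$ with $|x|\le a$, we have $\Phi_x=\sum_{j\le r}p_j\Ad(U_jV_j(x))$ with unitaries $U_j,V_j(x)$ and a probability vector $p$, where $p_j,U_j$ do not depend on $x$. In particular, $\rho_x\in\D_r$. Moreover,
\[\textstyle\sum_jp_j\Ad(V_j(x))=\id+\delta(\mathcal A_x-\mathcal B_x),\qquad\delta=Ca^2,\]
where $\mathcal A_x,\mathcal B_x$ are mixtures of unitary conjugations.
\item The real ball $\{|x|\le a\}$ contains at least $(ca/\eps)^m$ points whose states are pairwise more than $2\eps$ apart in trace norm.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:two}
For $r\ge3$, we have $B^\ea_\two\gtrsim rd/\eps$.
\end{theorem}

\begin{theorem}\label{thm:one}
For $r\ge3$, we have
\[B^\ea_\to\gtrsim\frac{rd}{\eps^2\log d\,\log(1/\eps)}.\]
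\end{theorem}

Sections~\ref{pf:family}--\ref{pf:one} contain the proofs. Theorem~\ref{thm:two} matches Theorem~\ref{thm:upper} within a factor $\cO(L)$. Theorem~\ref{thm:one} matches \eqref{eq:teleport} up to logarithms, so without feedback no encoding of Alice's data is substantially shorter than teleporting a minimal sample. It also applies when both sites report to a third party, whom Bob can simulate.

\section{Recovery without Prior Entanglement}
\subsection{Mixed states}\label{sec:mixed}
Each party can learn its own marginal for free. If a marginal has many more than $r$ non-negligible eigenvalues, a local filter flattens it, and the next lemma yields EPR pairs. The filter rarely succeeds, but naming a successful copy takes only $\cO(L)$ bits.

\begin{lemma}\label{lem:distill}
For every integer $q\ge rd\log d$, there is an unassisted protocol with $\cO(q)$ copies and one message of $\cO(q\log d)$ bits from Bob to Alice with the following property. For every $\omega\in\D_r$ with $\norm{\omega_\sA}_\op\le1/(2r)$, its output is within $0.01$ of $q$ EPR pairs in trace norm.
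\end{lemma}

\begin{theorem}\label{thm:locc}
For every $r$,
\[B_\two\lesssim\Bigl(\frac{rd}\eps+\frac{r^4}{\eps^2}\Bigr)L^2,\qquad B_\to\lesssim\frac{rd+r^4\sqrt d}{\eps^2}\,L^2,\]
by protocols using polynomially many copies in $d/\eps$. For $r\ge4$, we also have $B_\two\gtrsim1/\eps^2$.
\end{theorem}

See Section~\ref{pf:locc} for the proofs. Together with Theorems~\ref{thm:two} and \ref{thm:one}, this gives the unassisted budgets.

\begin{corollary}\label{cor}
If $3\le r\le(\eps d)^{1/3}$, then $B_\two=\tT(rd/\eps)$. If $3\le r\le d^{1/6}$, then $B_\to=\tT(rd/\eps^2)$. For each fixed $r\ge4$, with constants depending on $r$, we have $B_\two=\tT(d/\eps+1/\eps^2)$.
\end{corollary}

\subsection{Pure states}\label{sec:pure}
A pure state can be written down with $\cO(d\log(1/\eps))$ bits. Whether this many bits suffice to learn it depends on the entanglement available.

\begin{theorem}\label{thm:pure}
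For $r=1$,
\[B^\ea_\two\asymp B^\ea_\to\asymp d\log\frac1\eps,\qquad B_\two\asymp B_\to\asymp d\log\frac1\eps+\frac{\log d}\eps.\]
The second estimate remains valid if the parties are given any number of EPR pairs.
\end{theorem}

We prove this in Section~\ref{pf:pure}.

\begin{remark}
\textit{The extra term.} The cost $\eps^{-1}\log d$ comes from a single parameter, the relative phase between Schmidt components of different weights. It is related to the communication cost of changing the spread of a Schmidt spectrum \cite{hw}. For classical inputs, EPR pairs are as useful as any other shared state up to a constant factor \cite{ch}. Theorem~\ref{thm:pure} shows that for tomography the gap is exponential at fixed $d$.
\end{remark}

\section{Proofs of Main Results}
The lower bounds use only the average success probability over a finite set of states, or are linear in the protocol. We may therefore fix the shared randomness and take the prior state pure. A $B$-bit protocol then has at most $2^B$ transcripts $\pi$. The event that the transcript is $\pi$ and Bob decides $j$ has a product effect $E_\pi\otimes F_{\pi,j}$, where $0\preceq E_\pi\preceq I$, $F_{\pi,j}\succeq0$ and $\sum_jF_{\pi,j}\preceq I$.

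\subsection{Proofs of Lemma~\ref{lem:stat} and Theorem~\ref{thm:upper}}\label{pf:upper}
\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Put $m=rd$, and let $\psi$ purify $\rho$. After Step 2 the joint wavefunction is
\[f(G)=\varphi(G)\,(e^{i\gamma G}\psi)^{\otimes N},\]
and $Y$ has density $\norm{\widehat f(Y)}^2$, where the unitary Fourier transform has kernel proportional to $e^{-i\langle Y,G\rangle}$. Under $\varphi^2$, the matrix $G$ has independent Gaussian coordinates of variance $1/(16d)$. The standard norm bound for this ensemble gives
\begin{equation}\label{eq:gue}
\Prr(\norm G_\op>1)\le2e^{-cd}.
\end{equation}

We will bound exponential moments of $Y$ by shifting $G$ into the complex domain. Atypical positions must first be removed by an entire cutoff. Let
\[\kappa(z)=\sqrt{\frac m{2\pi}}\int_{-2}^2e^{-m(z-v)^2/2}\,dv,\qquad f_1(G)=\kappa\bigl(\Tr(\rho G^2)\bigr)f(G).\]
On the real line $0\le\kappa\le1$, and $\kappa\ge1-2e^{-m/2}$ on $[0,1]$. Hence \eqref{eq:gue} gives $\norm{f-f_1}_{L^2}\le Ce^{-cd}$. For real $x,y$,
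\begin{equation}\label{eq:kappa}
|\kappa(x+iy)|^2\le e^{my^2}\kappa(x)^2\le\exp\bigl(m[y^2-(x-2)_+^2]\bigr).
\end{equation}

Let $\mathcal X$ be the set of Hermitian matrices of rank at most $2r$ and operator norm at most one, and fix $X\in\mathcal X$. The function $f_1$ is entire, with Gaussian decay uniformly over bounded imaginary shifts. A contour shift and Plancherel's theorem give
\begin{equation}\label{eq:shift}
\int e^{\langle X,Y\rangle}\norm{\widehat f_1(Y)}^2\,dY=\int\norm{f_1(G-iX/2)}^2\,dG.
\end{equation}
We bound the three factors on the right in terms of $q=\Tr(\rho G^2)$. First,
\[|\varphi(G-iX/2)|^2=\varphi(G)^2e^{2d\norm X_\F^2}\le\varphi(G)^2e^{4m}.\]
Second, $\Tr(\rho(G-iX/2)^2)$ has real part at least $q-1/4$ and imaginary part of modulus at most $\sqrt q$. By \eqref{eq:kappa}, the cutoff contributes at most $\exp(m[q-(q-9/4)_+^2])$.

Third, let $v(u)=e^{u(iG+X/2)}\psi$ and $\bar v=v/\norm v$. The vector $w(u)=e^{-iuG}v(u)$ satisfies $\norm{w'}\le\norm w/2$, so $w/\norm w$ moves at speed at most $1/2$. Since $\norm{e^{iuG}\psi-\psi}\le u\sqrt q$, we get $\norm{\bar v(u)-\psi}\le u(1/2+\sqrt q)$. Consequently,
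\[\frac d{du}\log\norm{v(u)}^2=\langle\bar v,X\bar v\rangle\le\langle X,\rho\rangle+u(1+2\sqrt q).\]
Integrating and using $N\gamma^2\le m$ gives $\norm{v(\gamma)}^{2N}\le\exp(\gamma N\langle X,\rho\rangle+m(1/2+\sqrt q))$. Thus \eqref{eq:shift} implies
\begin{equation}\label{eq:mgf}
\int e^{\langle X,Y-\gamma N\rho\rangle}\norm{\widehat f_1(Y)}^2\,dY\le\sup_{q\ge0}e^{m[9/2+\sqrt q+q-(q-9/4)_+^2]}\le e^{Cm}.
\end{equation}

Every element of $\mathcal X$ factors through two contractions of size $d\times2r$. By volume comparison, $\mathcal X$ has a $1/4$-net $\mathcal N\subset\mathcal X$ in operator norm with $|\mathcal N|\le e^{Cm}$. The difference between a point and its nearest net point is a sum of two elements of $\frac14\mathcal X$. Therefore, for Hermitian $Z$,
\[\norm Z_{[2r]}=\max_{X\in\mathcal X}\langle X,Z\rangle\le2\max_{X\in\mathcal N}\langle X,Z\rangle.\]
By \eqref{eq:mgf} and a union bound, the set $\mathcal E=\{\norm{Y-\gamma N\rho}_{[2r]}>C'm\}$ satisfies $\int_{\mathcal E}\norm{\widehat f_1}^2\le e^{-m}$ for a large $C'$. Hence $\Prr(\mathcal E)^{1/2}\le e^{-m/2}+\norm{f-f_1}_{L^2}$, and $\Prr(\mathcal E)\le0.05$. Outside $\mathcal E$, the choice of $\widehat\rho$ gives
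\[\norm{\widehat\rho-\rho}_1=\norm{\widehat\rho-\rho}_{[2r]}\le\frac{2C'm}{\gamma N}\le4C'\gamma.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use Hamiltonian simulation in the following form \cite{lc,gslw}. Suppose that compressing a unitary $U$ to a fixed state of its ancillas gives a Hermitian contraction $H$. Then $e^{i\tau H}$ can be implemented to error $\eta$ with $\cO(\tau+\log(1/\eta))$ controlled calls to $U^{\pm1}$. The remaining gates act only on ancillas and do not depend on $H$.

In Step 2, replace $G$ by zero wherever $\norm G_\op>1$. By \eqref{eq:gue}, this changes the final vector by at most $Ce^{-cd}$. For each batch, give Bob an index register and a flag qubit, and set
\[R(G)=\begin{pmatrix}G&\sqrt{I-G^2}\\\sqrt{I-G^2}&-G\end{pmatrix},\qquad U=\sum_{t\in\mathcal I}|t\rangle\langle t|\otimes R(G)^{(t)}.\]
Then $U=U^{-1}$, and its compression to the uniform index state and flag zero is $\overline G_{\mathcal I}$.

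Four quantum messages implement $U$. Bob sends the index. Controlled on it, Alice swaps $\sA_t$ with a blank register, and she sends both to Bob. Controlled on the index and the pointer, he applies $R(G)$ to the flag, the received register and $\sB_t$, and returns the two registers. Alice undoes her swap and returns the index. Each message has $\cO(\log(\ell D))=\cO(L)$ qubits. For a controlled call, Bob controls only his own operation.

Take $\tau=\gamma|\mathcal I|=\cO(L)$ and $\eta=1/(100M)$. Each batch needs $\cO(L)$ calls, and all other gates are Bob's. Different batches share only the pointer, which acts as a control, so they run in parallel. Their errors sum to at most $0.01$. This takes $\cO(L)$ rounds and $\cO(ML^2)=\cO(rdL/\eps)$ qubits. Teleportation and Lemma~\ref{lem:stat} finish the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:family}}\label{pf:family}
\begin{proof}
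Write $k=3h$. For independent Haar unitaries $T_1,T_2,T_3$ of size $k$, the norm of $\frac13\sum_j\Ad(T_j)$ on traceless matrices converges almost surely to the free value $2\sqrt2/3<0.95$ \cite[Theorem~2]{bc}. Also $\Ee|\Tr(T_1^\dagger T_2)|^2=1$. Fix a triple with norm at most $0.95$ and $|\Tr(T_1^\dagger T_2)|\le2$. After multiplying by $T_1^\dagger$ and changing basis, $T_1=I$ and $T_2$ is diagonal. The sum of $h$ diagonal entries sampled without replacement has second moment at most $h+4$. We can thus order the basis so that the first $h$ entries sum to at most $h/2$ in modulus.

If $r\le4$, let $s=1$, $\Psi=\Ad(T_3)$, $U_{1,+}=I$ and $U_{1,-}=T_2$. If $r\ge5$, let $s=\lfloor\min\{r-3,h^2\}/2\rfloor$, $\Psi=\frac13\sum_j\Ad(T_j)$ and $U_{j,\pm}=W_{j,\pm}\oplus I_{2h}$, with $2s$ distinct, hence orthogonal, Weyl unitaries $W_{j,\pm}$ of size $h$. In both cases $s\asymp r$, each $U_{j,\pm}$ is block diagonal, and the lower block of $U_{j,+}$ is $I_{2h}$. The vectorized upper blocks form a matrix $\mathbf W$ with $\mathbf W^\dagger\mathbf W\succeq\frac h2I$.

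Let $x=(X_1,\dots,X_s)$ with $X_j\in\C^{h\times h}$, and put $m=sh^2$ and $|x|=\max_j\norm{X_j}_\op$. For $\norm X_\op<1$, define by power series
\[K=\begin{pmatrix}0&X\\-X^\top&0\end{pmatrix},\qquad V(X)=I_h\oplus\bigl(K+(I+K^2)^{1/2}\bigr).\]
Then $V(-X)=V(X)^{-1}=V(X)^\top$. Set
\[\Phi_x(Z)=\frac13\Psi(Z)+\frac1{3s}\sum_{j=1}^s\sum_\pm U_{j,\pm}V(\pm X_j)\,Z\,V(\mp X_j)U_{j,\pm}^\dagger.\]

(a) This is an average of similarity transformations, so it is unital and trace preserving. On traceless matrices $\Phi_0$ has norm at most $0.95/3+2/3<0.984$, and $\Phi_x-\Phi_0$ has norm $\cO(|x|)$. A small $a_0$ gives the claim.

(b) For real $X$, the matrix $V(X)$ is orthogonal. This gives the first representation, with $V_j=I$ for the terms of $\Psi$. If $\norm X_\op\le a$, then $V(\pm X)=e^{\pm iH}$ with $H$ Hermitian and $\norm H_\op\le2a$. Fix a smooth, even, compactly supported $\zeta$ equal to one on $[-4,4]$. The function $a^{-2}(\cos(av)-1)\zeta(v)$ is even, vanishes at zero, and is bounded in $C^2$ uniformly in $a$. It therefore equals $\int e^{itv}\,d\mu(t)$ for a real signed measure of mass zero and bounded total variation. Comparing entries in an eigenbasis of $H$ gives
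\[\tfrac12\bigl(\Ad(e^{iH})+\Ad(e^{-iH})\bigr)-\id=a^2\int\Ad(e^{itH/a})\,d\mu(t).\]
Split $\mu$ into its positive and negative parts, and average over $j$. Adding equal multiples of $\id$ to both parts makes $\delta$ exactly $Ca^2$.

(c) Let $[x]$ be the $h^2\times s$ matrix with columns $\vect(X_j)$. Take the submatrix of $\rho_x-\rho_{x'}$ whose rows correspond to entries of the lower diagonal block and whose columns correspond to entries of the upper one. It equals $(9sh)^{-1}\mathbf\Delta\mathbf W^\dagger$, where the columns of $\mathbf\Delta$ are the vectorized lower blocks of $U_{j,\pm}(V(\pm X_j)-V(\pm X'_j))$. Since $[x-x']$ is a submatrix of $\mathbf\Delta$,
\[\norm{\rho_x-\rho_{x'}}_1\ge\frac{\sqrt{h/2}}{9sh}\norm{\mathbf\Delta}_1\ge\frac{\norm{[x-x']}_1}{13s\sqrt h}.\]

A standard real Gaussian $p\times p'$ matrix has expected operator norm at most $\sqrt p+\sqrt{p'}$. Hence the $h\times h$ operator-norm ball of radius $4\sqrt h$ has Gaussian measure, and so volume, at least $1/2$. The real ball $\{|x|\le a\}$ thus has volume at least $(ca/\sqrt h)^m$. By Urysohn's inequality and the same Gaussian bound, the unit trace-norm ball of $h^2\times s$ matrices has volume at most $(C/(sh))^m$. Its dilate by $26\eps s\sqrt h$ has volume at most $(C\eps/\sqrt h)^m$. Translates of this dilate centered at a maximal separated set cover $\{|x|\le a\}$, which proves (c).
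\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\begin{proof}
By Lemma~\ref{lem:family}(c), there are $T\asymp1/\eps$ and $J=\lceil T^m\rceil$ real points $x_1,\dots,x_J$ with $|x_j|\le a_0/2$ whose states are more than $2\eps$ apart. Bob rounds his output to the nearest one. Let $\omega$ be the prior state, with Schmidt form $\sum_uw_u|uu\rangle$. The probability of the answer $j$ is
\[P_j(x)=\sum_\pi\Tr\bigl[(E_\pi\otimes F_{\pi,j})(\rho_x^{\otimes N}\otimes\omega)\bigr].\]
This formula is holomorphic in $x$.

We claim that each summand has modulus at most one for complex $|x|\le a_0$, regardless of $N$. By Lemma~\ref{lem:family}(a), $\Phi_x$ preserves the orthogonal splitting into scalar and traceless matrices. Hence it is a Frobenius contraction, and so is $\Phi_x^{\otimes N}$. Compress the effects $E,F$ to the local supports, and let $E_{uv},F_{uv}$ be their $k^N\times k^N$ blocks in the Schmidt bases. The summand equals
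\[k^{-N}\sum_{u,v}w_uw_v\Tr\bigl[F_{uv}\,\Phi_x^{\otimes N}(E_{uv}^\top)\bigr].\]
By Cauchy--Schwarz, its modulus is at most
\[k^{-N}\Bigl(\sum_{u,v}w_u^2\norm{E_{uv}}_\F^2\Bigr)^{1/2}\Bigl(\sum_{u,v}w_v^2\norm{F_{uv}}_\F^2\Bigr)^{1/2}\le1,\]
because every block row and block column of a contraction has squared Frobenius norm at most $k^N$. Thus $|P_j|\le2^B$ on the complex ball.

By Cauchy's estimate along complex lines, the homogeneous part of $P_j$ of degree $n$ is bounded by $2^{B-n}$ on $\{|x|\le a_0/2\}$. The Taylor polynomial $Q_j$ of degree $t=B+\lceil\log_2(10J)\rceil$ therefore approximates $P_j$ there within $1/(10J)$.

The matrix $(P_j(x_i))_{i,j}$ is stochastic with trace at least $2J/3$. Hence $Q=(Q_j(x_i))_{i,j}$ has absolute row sums at most $1.1$, and $|\Tr Q|\ge2J/3-0.1$. Its eigenvalues have modulus at most $1.1$, so its rank is at least $J/2$. Its columns are evaluations of polynomials of degree at most $t$ in $m$ variables. Therefore
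\[\frac{T^m}2\le\binom{t+m}m\le\bigl(e(1+t/m)\bigr)^m.\]
It follows that $B\ge m\bigl(T/(2e)-1-\log_2T\bigr)-6\gtrsim m/\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{pf:one}
For a state $\xi$ on $\C^k\otimes\sR$, define the entropy deficit $\Gamma(\xi)=\log k+S(\xi_\sR)-S(\xi)$. It is nonnegative, convex, and invariant under unitaries on $\C^k$. We need two entropy estimates. The first specializes a theorem of Gao, Junge, LaRacuente and Li.

\begin{lemma}[{\cite[Theorem~2.6]{gjll}}]\label{lem:gjll}
Let $\Phi$ be a unital channel on $\C^{k\times k}$ that strictly contracts traceless matrices in Frobenius norm, and let $\mathcal T(Z)=\Tr(Z)I/k$. If $(\Phi^*\Phi)^n-0.9\mathcal T$ and $1.1\mathcal T-(\Phi^*\Phi)^n$ are completely positive, then every $\xi$ satisfies
\[S\bigl((\Phi\otimes\id)\xi\bigr)-S(\xi)\ge\frac{\Gamma(\xi)}{2n}.\]
\end{lemma}

For real $x$, the normalized Choi matrix of $(\Phi_x^*\Phi_x)^n$ is within $0.99^{2n}$ of $I/k^2$ in Frobenius norm. The lemma thus applies to $\Phi_x$ with $n=\cO(\log d)$.

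\begin{lemma}\label{lem:chi}
For states $\omega,\alpha$, put $\omega_u=(1-u)\omega+u\alpha$ and $\chi(u)=S(\omega_u)-(1-u)S(\omega)-uS(\alpha)$. Then $\chi(u)\le8H_2(u)\chi(1/2)$, where $H_2$ is the binary entropy in nats.
\end{lemma}
\begin{proof}
On the support of $\omega+\alpha$, we have $-\chi''(u)=\mathcal Q(\omega_u)$, where
\[\mathcal Q(\sigma)=\int_0^\infty\Tr\bigl[\bigl((\alpha-\omega)(\sigma+vI)^{-1}\bigr)^2\bigr]\,dv.\]
This functional is decreasing in the Loewner order and homogeneous of degree $-1$. Put $\mathcal Q_0=\mathcal Q(\omega_{1/2})$. From $2u(1-u)\omega_{1/2}\preceq\omega_u\preceq2\omega_{1/2}$ we obtain $\mathcal Q_0/2\le-\chi''(u)\le\mathcal Q_0/(2u(1-u))$. Since $\chi(0)=\chi(1)=0$, this gives $\chi(1/2)\ge\mathcal Q_0/16$ and $\chi(u)\le\mathcal Q_0H_2(u)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $a\asymp\eps$ so that Lemma~\ref{lem:family}(c) provides at least $e^m$ points, and let $x$ be uniform among them. Let $\sR$ consist of the message and Bob's part of the prior state. Let $\xi_0$ be the state of $\sB^N\sR$ when Alice acts on the input $\phi_k^{\otimes N}$. Let $\xi_t^x$ result from applying $\Phi_x$ to $\sB_1,\dots,\sB_t$. These channels commute with Alice's operation, so Bob's actual state is $\xi_N^x$. Define the Holevo information
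\[I_t=S(\Ee_x\xi_t^x)-\Ee_xS(\xi_t^x).\]
Then $I_0=0$, and the Holevo and Fano inequalities give $I_N\ge m/2$. Let $\Gamma_t$ be the deficit of $\sB_t$ given all other registers, and put $g_t=\Ee_x\Gamma_t(\xi_{t-1}^x)$.

\emph{The message bounds the total deficit.} In $\xi_0$, the register $\sB^N$ is maximally mixed and independent of Bob's prior register. A classical message of $B$ bits raises their mutual information by at most $B\log2$. Hence
\[S(\xi_N^x)-S(\xi_0)\le N\log k+S((\xi_0)_\sR)-S(\xi_0)\le B\log2.\]
Applying Lemma~\ref{lem:gjll} at each step and telescoping, we obtain
\begin{equation}\label{eq:deficit}
\sum_{t=1}^Ng_t\lesssim B\log d.
\end{equation}

\emph{The deficit bounds the information gain.} Fix $t$. With all maps acting on $\sB_t$, put
\[\omega=\Ee_x\xi_{t-1}^x,\quad\alpha=\Ee_x\mathcal A_x\xi_{t-1}^x,\quad\beta=\Ee_x\mathcal B_x\xi_{t-1}^x,\quad\omega'=\Ee_x\sum_jp_j\Ad(V_j(x))\xi_{t-1}^x.\]
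Revealing the label $j$ of Lemma~\ref{lem:family}(b) cannot decrease the Holevo information, and $U_j$ can then be undone. By concavity of $S$,
\[I_t\le\sum_jp_jS\bigl(\Ee_x\Ad(V_j(x))\xi_{t-1}^x\bigr)-\Ee_xS(\xi_{t-1}^x)\le I_{t-1}+S(\omega')-S(\omega).\]
We have $\omega'+\delta\beta=\omega+\delta\alpha$. As in the Alicki--Fannes--Winter argument \cite{winter}, divide by $1+\delta$ and apply concavity to the left side. With $\chi$ as in Lemma~\ref{lem:chi}, this gives
\[S(\omega')-S(\omega)\le\delta\bigl(S(\alpha)-S(\beta)\bigr)+(1+\delta)\chi\Bigl(\frac\delta{1+\delta}\Bigr).\]
The states $\omega,\alpha,\beta$ have the same marginal outside $\sB_t$. By convexity and unitary invariance, they and their mixtures have deficits in $[0,g_t]$. All their entropies therefore lie in one interval of length $g_t$. Thus $S(\alpha)-S(\beta)\le g_t$ and $\chi(1/2)\le g_t$. Lemma~\ref{lem:chi} and $\delta\asymp\eps^2$ now give
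\[I_t-I_{t-1}\lesssim\eps^2\log(1/\eps)\,g_t.\]
Summing over $t$ and using \eqref{eq:deficit} yields $m\lesssim B\eps^2\log(1/\eps)\log d$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:distill} and Theorem~\ref{thm:locc}}\label{pf:locc}
\begin{proof}[Proof of Lemma~\ref{lem:distill}]
We use the random-measurement decoupling bound of \cite{how}. Let $\Omega_{\sA\sB\sE}$ be pure. Apply a Haar unitary to $\sB=\sB'\sB''$ and measure $\sB''$ in a fixed basis. Then the expected trace-norm distance between the conditional state of $\sB'\sE$ and $(I/\dim\sB')\otimes\Omega_\sE$ is at most
\[\Delta=2\sqrt{\dim\sB'\cdot\dim\sE\cdot\Tr\Omega_\sA^2}.\]

Let $n=C_0q$ for a large integer $C_0$. By discretizing purifications, the class in the lemma has a $1/(200n)$-net $\omega_1,\dots,\omega_J$ in trace norm, contained in the class, with $J\le(Cn)^{2rd}$. Let $\Omega$ purify $J^{-1}\sum_j\omega_j^{\otimes n}$. We can take $\dim\sE\le Jr^n$, and Alice's marginal has operator norm at most $(2r)^{-n}$. With $\dim\sB'=2^q$, we get $\Delta\le2\sqrt{J2^{q-n}}$.

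Fix a unitary attaining this bound. Bob sends his outcome, using at most $n\log_2D$ bits. By Uhlmann's theorem, Alice has a local operation for each outcome that produces $q$ EPR pairs with average infidelity at most $\Delta$. Infidelity with a pure target is nonnegative and affine in the input. It is therefore at most $J\Delta\le2\sqrt{J^32^{q-n}}$ on every $\omega_j^{\otimes n}$. Since $q\ge rd\log d$, we have $\log J\lesssim q\log C_0$. For large $C_0$, the trace-norm error is thus at most $0.005$ on the net. Passing from a net point to a nearby $\omega$ adds at most $0.005$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:locc}]
Let $\eta=c\eps^2/D$. Without communicating, each party estimates its marginal within $\eta/4$ in operator norm, with probability $0.99$. Let $R_\sA$ and $R_\sB$ count the eigenvalues of these estimates that are at least $\eta$. We use two procedures.

\emph{Filtering.} Suppose $R_\sA\ge R$, and let $(\lambda_j,e_j)_{j\le R}$ be leading eigenpairs of Alice's estimate. She applies the contraction $F=\sum_{j\le R}\sqrt{\eta/\lambda_j}\,e_je_j^\dagger$ as a measurement operator on fresh copies. The matrix $F\rho_\sA F$ has $R$ nonzero eigenvalues, all in $[3\eta/4,5\eta/4]$. The filter thus succeeds with probability at least $3\eta/4$, and leaves $\omega\in\D_r$ with $\norm{\omega_\sA}_\op\le2/R$. Write $\omega$ as a sum of $r$ positive terms of rank at most one. The two marginals of each term have equal norms, so $\norm{\omega_\sB}_\op\le2r/R$. With probability $0.99$, there are $n$ successes among $\cO(n/\eta)$ copies. For $n$ polynomial in $d/\eps$, Alice names them in $\cO(nL)$ bits.

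\emph{Direct estimation.} Each party extends the span of its retained eigenvectors to a subspace whose dimension is a power of two. Let $\Pi_1,\Pi_2$ be the projectors, with ranks $2\le R_1\le2R_\sA$ and $2\le R_2\le2R_\sB$, and put $\Pi=\Pi_1\otimes\Pi_2$. Since $\Tr((I-\Pi)\rho)\le5D\eta/2$, the matrix $\sigma=\Pi\rho\Pi$ satisfies $\norm{\rho-\sigma}_1\le\eps/4$ for small $c$.

On each copy, Alice measures a random basis from a complete set of mutually unbiased bases of her subspace, with one extra outcome for its complement. For the outcome $u$ put $Z_1=(R_1+1)uu^\dagger-\Pi_1$, and for the extra outcome put $Z_1=0$. Define $Z_2$ likewise for Bob. The two-design identity gives $\Ee\,Z_1\otimes Z_2=\sigma$, as in \cite{guta,mattig}. Nonzero values satisfy $Z_j^2=(R_j-1)Z_j+R_j\Pi_j$. Expanding the product gives
\[\norm{\Ee(Z_1\otimes Z_2)^2}_\op\le4R_1R_2,\qquad\norm{Z_1\otimes Z_2}_\op\le R_1R_2.\]
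By the matrix Bernstein inequality, the mean of $\cO(r^2R_1R_2\eps^{-2}\log d)$ samples is within $\eps/(16r)$ of $\sigma$ in operator norm, with probability $0.99$. Its best rank-$r$ approximation is then within $\eps/4$ of $\sigma$ in trace norm. Alice sends her outcomes, and a basis of her subspace with $\cO(L)$ bits per entry. Bob obtains error at most $\eps$ at a cost of
\begin{equation}\label{eq:direct}
\cO\bigl(r^2R_\sA R_\sB L^2/\eps^2+dL\bigr)\text{ bits}.
\end{equation}

\emph{Two-way protocol.} The parties exchange $R_\sA$ and $R_\sB$. If either is at least $4r$, that party filters with $R=4r$. Lemma~\ref{lem:distill} gives $q\asymp rdL/\eps$ EPR pairs for $\cO(qL)$ bits in total, and they run PhaseBatch on fresh copies. Otherwise they estimate directly, and \eqref{eq:direct} is $\cO(r^4L^2/\eps^2+dL)$.

\emph{One-way protocol.} If $R_\sA\ge4r^2$, Alice filters with $R=4r^2$, so that $\norm{\omega_\sB}_\op\le1/(2r)$. Lemma~\ref{lem:distill} with the roles exchanged needs a message from Alice only. It supplies the $q\asymp rd\eps^{-2}\log d$ pairs used in \eqref{eq:teleport} for $\cO(qL)$ bits. Otherwise they estimate directly with $\Pi_2=I$, at a cost of $\cO(r^4DL^2/\eps^2+dL)$. In both protocols the failure probabilities sum to less than $1/3$.

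\emph{Lower bound.} Consider the rank-four diagonal state of two uniform signs with correlation $\theta$. If the parties are told their signs, they can simulate their quantum operations privately, so an unassisted protocol becomes a classical one. By \cite[Eq.~(10)]{hadar}, the relative entropy in bits between the transcript laws at $\theta$ and at $0$ is at most $\theta^2$ times the transcript length. Tomography distinguishes $\theta=3\eps$ from $\theta=0$, and Bob can announce his decision with one bit. Pinsker's inequality gives $(B+1)\eps^2\gtrsim1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pure}}\label{pf:pure}
\begin{proof}[Proof of the lower bounds]
Apply the proof of Lemma~\ref{lem:family}(c) to the single term $(I\otimes V(X))\phi_k$, whose upper block is $I_h$. It gives $J\ge(c/\eps)^{h^2}$ pure states more than $2\eps$ apart. Bob's initial state $\sigma$, including his prior register, is the same for all of them. Bounding $E_\pi$ by $I$, we get
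\[2J/3\le\sum_{\pi,j}\Tr(F_{\pi,j}\sigma)\le2^B.\]
Hence $B^\ea_\two\gtrsim d\log(1/\eps)$.

For the second term, let
\[\psi_\theta=\frac{e^{i\theta}}{\sqrt2}|11\rangle+\frac1{\sqrt{2(D-1)}}\sum_{j=2}^D|jj\rangle,\qquad b=\log(D-1).\]
Let $\Lambda$ be the diagonal marginal of $\psi_\theta^{\otimes N}$ together with any EPR pairs. Up to a global phase, the joint vector is $\vect(\Lambda^{1/2+i\theta/b})$, because the EPR pairs have a flat spectrum. A product effect $E\otimes F$ therefore has probability
\[\Tr\bigl[\Lambda^{1/2-i\theta/b}E\,\Lambda^{1/2+i\theta/b}F^\top\bigr].\]
This is a trigonometric polynomial in $\theta$. By H\"older's inequality, its modulus is at most one for $|\operatorname{Im}\theta|\le b/2$.

Let $P(\theta)$ be the probability that the output is within $\eps$ of $\psi_0\psi_0^\dagger$. It is bounded by $2^B$ on this strip, so its $n$-th Fourier coefficient has modulus at most $2^Be^{-b|n|/2}$. Truncation at degree $t=\lceil2(B+5)/b\rceil$ changes it by at most $1/12$ on the real line. The states at $0$ and $3\eps$ are $2\sin(3\eps/2)>2\eps$ apart, so $P(0)-P(3\eps)\ge1/3$. Bernstein's derivative inequality for the truncation gives $1/6\le3\eps t\cdot13/12$. Thus $B\gtrsim b/\eps$.
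\end{proof}

\begin{proof}[Proof of the upper bounds]
Let $\rho=\psi\psi^\dagger$ and $N=\lceil C_0d/\eps^2\rceil$ with $C_0$ large. Schur--Weyl duality gives $(\C^D)^{\otimes N}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal S_\lambda$, over Young diagrams with $N$ boxes and at most $D$ rows. Here $\mathcal S_\lambda$ is an irreducible representation of the symmetric group, of dimension $f_\lambda$, taken in a real orthogonal basis. By Schur's lemma, the symmetric subspace of $(\C^d)^{\otimes N}$ consists of the vectors
\begin{equation}\label{eq:schur}
\textstyle\bigoplus_\lambda u_\lambda\otimes\phi_{f_\lambda},\qquad u_\lambda\in\mathcal U_\lambda\otimes\mathcal U_\lambda.
\end{equation}
In particular, $\sum_\lambda\dim\mathcal U_\lambda\le\binom{N+d-1}N\le2^{\cO(d\log(1/\eps))}$.

Suppose that Bob holds a state on this subspace with one-copy marginal $\sigma_1$. He applies Hayashi's measurement $\binom{N+d-1}N(vv^\dagger)^{\otimes N}dv$ \cite{hayashi}. Expanding the symmetrizer on $N+1$ copies gives the standard identity $\Ee\,vv^\dagger=(I+N\sigma_1)/(N+d)$, and hence
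\begin{equation}\label{eq:hayashi}
\Ee\norm{vv^\dagger-\rho}_1^2\le4\bigl(d/N+1-\langle\psi,\sigma_1\psi\rangle\bigr).
\end{equation}
By Markov's inequality, it suffices to deliver, up to a small constant error, a symmetric state with $1-\langle\psi,\sigma_1\psi\rangle\le c\eps^2$.

\emph{Assisted protocol.} By \cite{vdh}, there is a finite-dimensional pure state $\mu$ such that, for every $f\le D^N$, local unitaries take $\mu\otimes\phi_f$ to within $0.01$ of $\mu\otimes|11\rangle$. Each party applies its unitary for $f=f_\lambda$, controlled coherently on $\lambda$. The summands in \eqref{eq:schur} are orthogonal, so $\psi^{\otimes N}$ becomes $\bigoplus_\lambda u_\lambda$ with error at most $0.01$. Alice teleports $\bigoplus_\lambda\mathcal U_\lambda$, and Bob restores the factors $\phi_{f_\lambda}$ locally. This costs $\cO(d\log(1/\eps))$ bits.

\emph{Protocol with EPR pairs.} Alice first measures $\log f_\lambda$ coarsely. Let $Z$ act on her registers as $\log f_\lambda$ on the summand $\lambda$, and put $W=C_0\eps^{-1}\log D$. For $y\in W\mathbb Z$, define
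\[g_y(z)=\cos\Bigl(\frac{\pi(z-y)}{2W}\Bigr)\mathbf 1_{\{|z-y|\le W\}}.\]
Then $\sum_yg_y^2=1$, and $z\mapsto(g_y(z))_y$ is $\pi/(2W)$-Lipschitz into $\ell_2$. Alice measures with the operators $g_y(Z)$ and sends $y$ in $\cO(L)$ bits. The state remains symmetric.

To bound the disturbance, define $Z'$ in the same way on the first $N-1$ copies. It commutes with $Z$, which is central in the group algebra. Given $\lambda$, Alice's marginal is maximally mixed on $\mathcal S_\lambda$. By the branching rule, the diagram $\lambda'$ of the first $N-1$ copies takes at most $D$ values, with probabilities $f_{\lambda'}/f_\lambda$. Hence $Z-Z'\ge0$ and $\Prr(Z-Z'>u)\le De^{-u}$, so $\Ee(Z-Z')^2\lesssim\log^2D$. Let $Q=I-\psi\psi^\dagger$ act on the last copy. Since $Qg_y(Z')\psi^{\otimes N}=0$, the marginal averaged over $y$ satisfies
\begin{align*}
1-\langle\psi,\sigma_1\psi\rangle&=\sum_y\norm{Qg_y(Z)\psi^{\otimes N}}^2\le\sum_y\norm{(g_y(Z)-g_y(Z'))\psi^{\otimes N}}^2\\
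&\le\frac{\pi^2}{4W^2}\,\Ee(Z-Z')^2\lesssim\frac{\eps^2}{C_0^2}.
\end{align*}

It remains to deliver the measured state. Given $y$, it involves only diagrams with $|\log f_\lambda-y|\le W$. Put $K=\max\{1,\lfloor e^{y-2W}\rfloor\}$ and $k_\lambda=\lceil f_\lambda/K\rceil\le2e^{3W}+1$. Both parties embed $\mathcal S_\lambda$ into $\C^K\otimes\C^{k_\lambda}$ by the same injection of basis vectors. Either $K=1$ or $K\le e^{-W}f_\lambda$, so
\[\langle\phi_{f_\lambda},\phi_K\otimes\phi_{k_\lambda}\rangle=\sqrt{f_\lambda/(Kk_\lambda)}\ge1-e^{-W}.\]
Up to an error $\sqrt2e^{-W/2}$, the factor $\phi_K$ thus splits off from every summand and can be discarded. Alice teleports $\bigoplus_\lambda\mathcal U_\lambda\otimes\C^{k_\lambda}$, which fits in $q=\cO(d\log(1/\eps)+W)$ qubits. Bob locally replaces each $\phi_{k_\lambda}$ by $\phi_{f_\lambda}$, and \eqref{eq:hayashi} applies.

\emph{Removing the EPR pairs.} We use universal concentration \cite{mh} on triples of fresh copies. If both parties measure the diagram of a triple, their outcomes agree. The outcome $(2,1)$ has probability $\frac23(1-\Tr\rho_\sA^3)$, and by \eqref{eq:schur} it leaves an exact EPR pair. They process $Cq/\eps^2$ triples without communicating. If they obtain at least $q$ pairs, they run the protocol above. Otherwise each estimates the leading eigenvector of its marginal, Alice sends hers in $\cO(D\log(1/\eps))$ bits, and Bob outputs the product state.

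If $1-\Tr\rho_\sA^3\ge\eps^2/100$, then for large $C$ the first branch occurs with probability at least $0.99$. Otherwise $\norm{\rho_\sA}_\op\ge1-\eps^2/100$. In that case $\rho$ is within $\eps/5$ of the product of its leading Schmidt vectors, and both branches are accurate.
\end{proof}

\section{Conclusion}
When a low-rank state is divided between two sites, the bit cost of tomography follows different laws from its copy cost. For rank at least three and with prior entanglement, feedback lowers the cost from $\tT(rd/\eps^2)$ to $\tT(rd/\eps)$, with the optimal order of copies. At low rank and moderate accuracy, the unknown state supplies the entanglement. For pure states, the cost is determined up to constants in all four models.

Several points remain open. Our mixed-state bounds differ by logarithmic factors. For rank two, we know only that the cost lies between those of ranks one and three. Outside the ranges of Corollary~\ref{cor}, we have not determined how the unassisted cost depends on $r$. Finally, the protocols use collective local operations, and we have not optimized their gate complexity.

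{\small
\begin{thebibliography}{99}
\bibitem{acgn} J. van Apeldoorn, A. Cornelissen, A. Gily\'en, and G. Nannicini. Quantum tomography using state-preparation unitaries. In \emph{SODA}, 2023.
\bibitem{bc} C. Bordenave and B. Collins. Strong asymptotic freeness for independent uniform variables on compact groups associated to nontrivial representations. arXiv:2012.08759.
\bibitem{bcw} H. Buhrman, R. Cleve, and A. Wigderson. Quantum vs.\ classical communication and computation. In \emph{STOC}, 1998.
\bibitem{cai} H. Cai, L. Huang, and J. You. Quantized low-rank quantum state tomography: Hyperbolic quantization and Riemannian least-squares recovery. arXiv:2608.27503.
\bibitem{carrera} A. Carrera Vazquez et al. Combining quantum processors with real-time classical communication. \emph{Nature}, 636:75--79, 2024.
\bibitem{ch} M. Coudron and A. W. Harrow. Universality of EPR pairs in entanglement-assisted communication complexity, and the communication cost of state conversion. In \emph{CCC}, 2019.
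\bibitem{vdh} W. van Dam and P. Hayden. Universal entanglement transformations without communication. \emph{Phys. Rev. A}, 67:060302, 2003.
\bibitem{doosti} M. Doosti, R. Sweke, and C. Wadhwa. Distributed quantum property testing with communication constraints. arXiv:2604.05962.
\bibitem{farhi} E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. \emph{Phys. Rev. A}, 60:4331, 1999.
\bibitem{flammia} S. T. Flammia, D. Gross, Y.-K. Liu, and J. Eisert. Quantum tomography via compressed sensing: Error bounds, sample complexity and efficient estimators. \emph{New J. Phys.}, 14:095022, 2012.
\bibitem{gjll} L. Gao, M. Junge, N. LaRacuente, and H. Li. Complete order and relative entropy decay rates. arXiv:2209.11684.
\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. In \emph{STOC}, 2019.
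\bibitem{gross} D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker, and J. Eisert. Quantum state tomography via compressed sensing. \emph{Phys. Rev. Lett.}, 105:150401, 2010.
\bibitem{guta} M. Gu\c{t}\u{a}, J. Kahn, R. Kueng, and J. A. Tropp. Fast state tomography with optimal error bounds. \emph{J. Phys. A}, 53:204001, 2020.
\bibitem{haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans. Inf. Theory}, 63:5628--5641, 2017.
\bibitem{hadar} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In \emph{STOC}, 2019. arXiv:1901.09100.
\bibitem{hayashi} M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. \emph{J. Phys. A}, 31:4633--4655, 1998.
\bibitem{hw} P. Hayden and A. Winter. On the communication cost of entanglement transformations. arXiv:quant-ph/0204092.
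\bibitem{how} M. Horodecki, J. Oppenheim, and A. Winter. Quantum state merging and negative information. \emph{Commun. Math. Phys.}, 269:107--136, 2007.
\bibitem{hstt} P. Horodecki, J. A. Smolin, B. M. Terhal, and A. V. Thapliyal. Rank two bipartite bound entangled states do not exist. \emph{Theoret. Comput. Sci.}, 292:589--596, 2003.
\bibitem{jordan} S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Phys. Rev. Lett.}, 95:050501, 2005.
\bibitem{lc} G. H. Low and I. L. Chuang. Hamiltonian simulation by qubitization. \emph{Quantum}, 3:163, 2019.
\bibitem{matsumoto} K. Matsumoto. Self-teleportation and its application on LOCC estimation and other tasks. arXiv:0709.3250.
\bibitem{mh} K. Matsumoto and M. Hayashi. Universal distortion-free entanglement concentration. \emph{Phys. Rev. A}, 75:062338, 2007.
\bibitem{mattig} H. M\"attig-V\'asquez, A. Delgado, and L. Pereira. Rigorous quantum state tomography for distributed quantum computing. arXiv:2604.09775.
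\bibitem{nayak} A. Nayak and X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.
\bibitem{ow} R. O'Donnell and J. Wright. Efficient quantum tomography. In \emph{STOC}, 2016.
\bibitem{oshio} K. Oshio, K. Wada, and N. Yamamoto. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. Preprint, 2025.
\bibitem{razborov} A. A. Razborov. Quantum communication complexity of symmetric predicates. \emph{Izv. Math.}, 67:145--159, 2003.
\bibitem{ssw} T. Scharnhorst, J. Spilecki, and J. Wright. Optimal lower bounds for quantum state tomography. arXiv:2510.07699.
\bibitem{tirone} S. Tirone, F. A. Mele, V. Giovannetti, and L. Lami. Universal entanglement distillation. arXiv:2609.40080.
\bibitem{winter} A. Winter. Tight uniform continuity bounds for quantum entropies. \emph{Commun. Math. Phys.}, 347:291--313, 2016.
\end{thebibliography}}
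\end{document}
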